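# Gaussian Approximation in Scale-Space Using Local Likelihood: The Critical Bandwidth and What Lies Below It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park and Huh (2013) support the local likelihood SiZer by a Gaussian limit theorem for bandwidths in a fixed compact set. We determine how far down in scale the Gaussian approximation extends. The setting is a fit of degree $p$ with the Gaussian kernel, the canonical link, a smooth regression function and a regular one-dimensional design. All standardized coefficients are approximated jointly, over all locations and all bandwidths $h\ge h_n$. For families whose variance grows polynomially in the natural parameter, and for Poisson fits with $p\le2$, the approximation holds if $nh_n/\log^2n\to\infty$. This condition is necessary unless the responses have zero skewness everywhere. For Poisson fits with $p\ge3$, the approximation breaks down much earlier, at a bandwidth of order $(\log n/n)^{1/(2p-3)}$ whose constant we find exactly. Below it, at interior locations and down to a polylogarithmic local sample size, the estimation error is a Gaussian surface whose top one or two Hermite coefficients are clipped at explicit levels.

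**Key words:** Generalized linear models, Local likelihood, Poisson regression, Scale-space, Strong approximation.

## 1 Introduction

Fan et al. (1995) developed the pointwise theory of local polynomial fitting in generalized linear models. Claeskens and Van Keilegom (2003) obtained confidence bands for local likelihood estimators along a single sequence of bandwidths. SiZer (Chaudhuri and Marron, 1999) examines all bandwidths together, and so it needs a distribution theory for a surface indexed by location and scale.

Chaudhuri and Marron (2000) proved weak convergence of such surfaces for linear smoothers on compact bandwidth sets. Hannig and Marron (2006) refined the quantiles by extreme value theory, and Liu et al. (2025) did so for images. Li and Marron (2005) introduced the local likelihood SiZer. Its asymptotic theory is due to Park and Huh (2013), whose Theorems 1 and 2 state weak convergence of the surface and of its supremum. Their bandwidths stay away from zero. Their condition (A.2), uniform continuity of the derivative of the inverse link, also excludes the Poisson model.

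Shrinking scales have been studied for scan statistics, following Dümbgen and Spokoiny (2001). In exponential families, Frick et al. (2014) obtained Gaussian limits for windows containing many more than $\log^3n$ observations. König et al. (2020) treated every dimension, with $\log^{12}n$ in place of $\log^3 n$. Köhne and Mies (2025) showed how the Gaussian calibration can fail when no lower bound is imposed on the scale. The exponential family results concern constant fits on bounded windows, and suggest that a logarithmic local sample size should be enough. We show that this can be false for polynomial fits with the kernel used by SiZer.

We go beyond Park and Huh (2013) in three respects.

1. We approximate the surface on all of $[h_n,\infty)\times[0,1]$. For every family satisfying their (A.2), and for Poisson fits with $p\le2$, it suffices that $nh_n/\log^2n\to\infty$. For the vector of all coefficients this is also necessary, provided the skewness is not identically zero (Theorem 1).
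2. For Poisson fits with $p\ge3$, we find a critical bandwidth $h_n^*$ of polynomial order. The approximation holds above $(1+\gamma)h_n^*$, and fails under every coupling if the range reaches $(1-\gamma)h_n^*$ (Theorem 2).
3. We identify the non-Gaussian surface that takes over at interior locations below $h_n^*$ (Theorem 3).

The sufficiency part of Theorem 1 combines familiar tools: concavity, as in Pollard (1991), and strong approximation of partial sums, as in Frick et al. (2014). The main contributions are Theorems 2 and 3, for which we know of no earlier counterpart. Projections of Gaussian vectors are classical limits for constrained estimators (Chernoff, 1954; Geyer, 1994). Here the estimator is unconstrained, and the kernel tail creates the constraint. A related effect occurs in maximum entropy problems, where the normal law lies on the boundary of the quartic exponential family (Junk, 1998).

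Section 2 defines the surfaces, and Section 3 gives two examples. The results and proofs are in Section 4. Section 5 discusses their scope, and Section 6 contains the auxiliary estimates.

## 2 Local likelihood in scale-space

Let $0\le X_1\le\dots\le X_n\le1$ be design points with limiting density $f$. For a random design, all statements are conditional on it. The responses $Y_i$ are independent, with densities
$$\exp\{y\eta(X_i)-b(\eta(X_i))\}$$
with respect to a fixed nondegenerate measure. We assume that $b$ is finite on $\mathbb R$, so that it is smooth and $b''>0$. Put $\mu=b'\circ\eta$, $v=b''\circ\eta$ and $L=\log n$. Let $K$ be the standard normal density, and fix a degree $p\ge0$.

For a bandwidth $h>0$ and a location $x\in[0,1]$, set
$$s=\min(h,1),\quad N=ns,\quad u_i=\frac{X_i-x}{s},\quad U=\Big[-\frac xs,\frac{1-x}s\Big],\quad k_i=K\Big(\frac{X_i-x}h\Big).$$
Note that $K(u_i)\le k_i\le2K(u_i)$. We write $\langle g\rangle=N^{-1}\sum_ik_ig_i$, where $g_i$ is the value of the expression $g$ at the $i$th observation. A vector $\theta=(\theta_0,\dots,\theta_p)^T$, with Euclidean norm $|\theta|$, is identified with the polynomial $\theta(u)=\theta^Tz(u)$, where $z(u)=(1,u,\dots,u^p)^T$.

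The local likelihood estimator $\hat\theta=\hat\theta(h,x)$ maximizes
$$\langle Y\theta(u)-b(\theta(u))\rangle. \tag{1}$$
Its target $\bar\theta$ maximizes (1) with $Y_i$ replaced by $\mu(X_i)$. For $0\le m\le p$, the empirical and theoretical scale-space surfaces are
$$\hat\eta_h^{(m)}(x)=m!\,s^{-m}\hat\theta_m,\qquad \bar\eta_h^{(m)}(x)=m!\,s^{-m}\bar\theta_m.$$

Let $\varepsilon_i=Y_i-\mu(X_i)$, and let $\zeta_i$ be independent $N(0,v(X_i))$ variables. Define
$$\hat\delta=\hat\theta-\bar\theta,\quad A=\langle b''(\bar\theta(u))zz^T\rangle,\quad \Delta=A^{-1}\langle\varepsilon z\rangle,\quad G=A^{-1}\langle\zeta z\rangle. \tag{2}$$
Thus $G$ is the Gaussian surface with the same covariance as the linear term $\Delta$. A *coupling* is any joint law of $(Y_i)$ and $(\zeta_i)$ with these marginals. The standardized error of the Gaussian approximation is
$$\mathcal E_n=\sup_{h\ge h_n,\ x\in[0,1]}\sqrt N\,|\hat\delta-G|, \tag{3}$$
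with $\mathcal E_n=\infty$ if some fit does not exist.

**Remark.** Two adjustments to the formulation of Park and Huh (2013) are needed. First, in the Bernoulli and Poisson models all responses vanish with positive probability. Then (1) has no maximizer, so their centering $E\hat\eta_h^{(m)}(x)$ is undefined. Second, at fixed $h$ the information must be evaluated at $\bar\theta$, and not at $\eta(x)$. For example, the Poisson fit with $p=0$ is the logarithm of a kernel average, so the delta method divides by the smoothed mean and not by $v(x)$. Their covariance agrees with ours when $\eta$ is constant or the family is normal.

We next define the objects needed for Poisson fits with $p\ge3$. Let $\mathrm{He}_j$ be the monic Hermite polynomials. They are orthogonal for $(\delta,\delta')=\int\delta\delta'K$, with $(\mathrm{He}_j,\mathrm{He}_j)=j!$. Put
$$d(x)=\max(x,1-x),\quad q(x)=\frac{d(x)^{2p-4}}{f(x)v(x)},\quad \sigma_p^2=\frac{\int \mathrm{He}_p^2K^2}{(p!)^2}=\frac{(2p)!}{2^{2p+1}(p!)^3\sqrt\pi}.$$
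The *critical bandwidth* is
$$h_n^*=\Big\{\frac{8\sigma_p^2\max_{[0,1]}q}{2p-3}\,\frac{\log n}{n}\Big\}^{1/(2p-3)}. \tag{4}$$

For $x\in(0,1)$ and $h\le1$, define
$$\mathcal I_p=\begin{cases}\big(-\infty,\ \tfrac12(h/d(x))^{p-2}\big],&p\text{ even},\\[2pt] \big[-\tfrac12(h/x)^{p-2},\ \tfrac12(h/(1-x))^{p-2}\big],&p\text{ odd}.\end{cases}$$
Let $\mathcal I_{p-1}=\mathbb R$, except that for odd $p\ge5$,
$$\mathcal I_{p-1}=(-\infty,\,w(x)h^{p-3}],\qquad w(x)=\min_{0<a_1\le x,\ 0<a_2\le1-x}\frac{a_2a_1^{3-p}+a_1a_2^{3-p}}{2(a_1+a_2)}.$$
The last ratio is at least $\frac14\min(a_1,a_2)^{3-p}$, so the minimum is attained. Write $[\delta_j]$ for the point of $\mathcal I_j$ nearest to $\delta_j$. The *clipping map* is
$$\Pi\delta=\delta-\sum_{j=p-1}^p(\delta_j-[\delta_j])\,\mathrm{He}_j. \tag{5}$$
The top two Hermite coefficients of $\delta$ are $\delta_{p-1}$ and $\delta_p$. Hence $\Pi$ is the projection, for $(\cdot,\cdot)$, onto the convex set
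$$\mathcal B=\{\delta:\delta_{p-1}\in\mathcal I_{p-1},\ \delta_p\in\mathcal I_p\},$$
which contains $0$.

The motivation is that the Poisson criterion contains the terms $K(u_i)e^{\delta(u_i)}$. They become very large where $\delta(u)$ substantially exceeds $u^2/2$. When $p\ge3$, this can happen at the far ends of $U$ even for small $|\delta|$.

## 3 Two examples

### 3.1 Local linear fits

Take $p=1$. In the Poisson model $b'''$ never vanishes, and in the Bernoulli model it vanishes only at $0$. Under the assumptions of Section 4, consider any Poisson regression, or any Bernoulli regression with $\eta\not\equiv0$. By Theorem 1, the level and slope surfaces have a joint Gaussian approximation exactly when $nh_n/\log^2n\to\infty$.

### 3.2 Local cubic Poisson fits

Take $p=3$, a uniform design and $\eta\equiv0$. Then
$$h_n^*=\Big\{\frac{5\log n}{72\sqrt\pi\,n}\Big\}^{1/3}.$$
At $n=1000$ this asymptotic formula gives about $0.065$.

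Clipping affects the slope, on which a SiZer map is based. Since $\mathrm{He}_3=u^3-3u$, we have $(\Pi G)_1=G_1+3(G_3-[G_3])$. Fix $x\in(0,1)$, and let $nh^3\to0$ with $nh/L^2\to\infty$. Then $[G_3]$ is negligible. By Theorem 3, $\sqrt{nh}\,\hat\delta_1$ has asymptotic variance $\int u^2K^2=1/(4\sqrt\pi)$. The usual local cubic formula gives $\frac14\int(5u-u^3)^2K^2=55/(64\sqrt\pi)$. It is too large by the factor $55/16$, although the local sample size may be nearly $n^{2/3}$.

## 4 Asymptotic results

We use the following conditions.

**(B.1)** $\eta\in C^{p+1}[0,1]$.

**(B.2)** Either $b''(y)\le C(1+|y|)^r$ for some $C,r\ge0$, or $b(y)=e^y$.

**(B.3)** The density $f$ is positive and Lipschitz on $[0,1]$. For all large $n$ and all intervals $J\subset[0,1]$,
$$\Big|\#\{i:X_i\in J\}-n\int_Jf\Big|\le C\big(\sqrt{n|J|L}+L\big).$$

Condition (A.2) of Park and Huh (2013) implies the first alternative of (B.2) with $r=1$. The bound in (B.3) holds for quantile designs. It also holds almost surely for a random sample from $f$. To see this, apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$, and then the Borel–Cantelli lemma.

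A fit is of **Type II** if the model is Poisson and $p\ge3$, and of **Type I** otherwise. Throughout, $h\ge h_n$, where $h_n\le1$ and $nh_n/L\to\infty$, and $n$ is large. Positive constants $c,C$ do not depend on $(n,h,x)$. "W.h.p." means on a single event, whose probability tends to one, for all $(h,x)$ under consideration. Put
$$\rho=h+\sqrt{L/N}.$$
Call $(h,x)$ *interior* if $h\le1$ and $\min(x,1-x)\ge c_0h\log(1/h)$, for a fixed $c_0>0$. This covers $h\le 1$ and $x$ in any compact $I\subset(0,1)$.

By (B.3), each subinterval of $U$ of fixed length contains between $cN$ and $CN$ of the $u_i$. Three consequences are checked in the Appendix. For $j\ge0$ and $0<\alpha\le1$,
$$N^{-1}\sum_i(1+|u_i|)^je^{-\alpha u_i^2/2}\le C_j\alpha^{-(j+1)/2}. \tag{6}$$
For every $\theta$,
$$\#\{i:|u_i|\le1,\ |\theta(u_i)|\ge c|\theta|\}\ge cN. \tag{7}$$
At interior pairs, for a fixed polynomial $P$ and $j=1,2,3$,
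$$N^{-1}\sum_iP(u_i)K^j(u_i)=f(x)\int PK^j+O(\rho). \tag{8}$$

For $0<\alpha\le1/2$, call $\delta$ *$\alpha$-admissible* if $|\delta|\le1$ and, in the Poisson model, also
$$\delta(u)\le1+(1-\alpha)u^2/2\quad\text{on }U.$$

**Lemma 1.** *Assume (B.1)–(B.3).*

*(i) The target $\bar\theta$ exists, is unique, and satisfies $|\bar\theta(u)-\eta(x)|\le Cs(1+|u|)$ on $U$. The eigenvalues of $A$ lie in $[c,C]$.*

*(ii) If $|\Delta|\le c$, then $\hat\theta$ exists, is unique, and $|\hat\delta|\le C|\Delta|$.*

*(iii) For each $\alpha$ there is an $R$ with the following property. If $|\Delta|\le1/R$ and all $\delta$ with $|\delta-\Delta|\le R|\Delta|^2$ are $\alpha$-admissible, then $|\hat\delta-\Delta|\le R|\Delta|^2$.*

**Proof.** For $\theta$ in a bounded set, put
$$D_\theta(\delta)=\langle b(\theta+\delta)-b(\theta)-b'(\theta)\delta\rangle.$$
The summands are nonnegative, so (7) gives $D_\theta(\delta)\ge c\min(|\delta|^2,|\delta|)$. Consequently,
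$$\text{for small }|S|,\ \ \delta^TS-D_\theta(\delta)\ \text{ has a unique maximizer, of norm at most }C|S|. \tag{9}$$

(i) Let $\theta^0$ be the Taylor polynomial of degree $p$ of $u\mapsto\eta(x+su)$ at $0$. It is bounded on $U$. By (6), the vector $S=\langle(\mu-b'(\theta^0))z\rangle$ is $O(s^{p+1})$. For $s$ below a small constant $s_0$, (9) yields $|\bar\theta-\theta^0|\le Cs^{p+1}$. Since $|u|\le1/s$ on $U$, the stated bound follows.

For $s\ge s_0$, use $\mu(X_i)y-b(y)\le C-c|y|$, which holds because $\eta$ is bounded and $b$ is strictly convex. By (6) and (7), the criterion defining $\bar\theta$ is at most $C-c|\theta|$. It is at least $-C$ at $\theta=0$. Thus $|\bar\theta|\le C$, which suffices because $U$ is now bounded.

In both cases $\bar\theta(u)$ is uniformly bounded on $U$. The eigenvalue bounds follow from (6) and (7).

(ii) Write $D=D_{\bar\theta}$. Since $\langle(\mu-b'(\bar\theta))z\rangle=0$, the vector $\hat\delta$ maximizes
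$$\Lambda(\delta)=\delta^TA\Delta-D(\delta).$$
Apply (9).

(iii) Under the first alternative of (B.2), $b'''$ also grows polynomially. Indeed, let $W$ be a centered response with parameter $y$, and let $t=(1+|y|)^{-r/2}$. Then
$$\log Ee^{\pm tW}\le\tfrac12t^2\sup_{|y'-y|\le t}b''(y')\le C,$$
so $|b'''(y)|=|EW^3|\le Ct^{-3}$.

It follows that, for $\alpha$-admissible $\delta$ and $0\le t\le1$,
$$k_i\,|b'''(\bar\theta(u_i)+t\delta(u_i))|\le C(1+|u_i|)^je^{-\alpha u_i^2/2} \tag{10}$$
for some fixed $j$. In the Poisson model, (10) holds with $j=0$ by the definition of admissibility. Taylor's formula and (6) give
$$|\nabla D(\delta)-A\delta|\le C_\alpha|\delta|^2,\qquad |D(\delta)-\tfrac12\delta^TA\delta|\le C_\alpha|\delta|^3, \tag{11}$$
with $C_\alpha=C\alpha^{-(3p+1)/2}$ in the Poisson model.

The case $\Delta=0$ is trivial. Otherwise, on the sphere $|\delta-\Delta|=R|\Delta|^2$ we have $|\delta|\le2|\Delta|$, and
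$$(\delta-\Delta)^T\nabla\Lambda(\delta)\le(-cR^2+4C_\alpha R)|\Delta|^4<0$$
for large $R$. By concavity, the maximizer lies inside the sphere. ∎

At interior pairs, Lemma 1(i), (6) and (8) give
$$\delta^TA\delta'=f(x)v(x)(\delta,\delta')+O(\rho|\delta||\delta'|). \tag{12}$$
Taking $\delta=\mathrm{He}_p$ and $\delta'=G$, and using (8) again for the variance, we get
$$G_p=\frac{\langle\zeta\,\mathrm{He}_p\rangle}{p!f(x)v(x)}+O(\rho|G|),\qquad \operatorname{Var}\frac{\langle\zeta\,\mathrm{He}_p\rangle}{p!f(x)v(x)}=\frac{\sigma_p^2+O(\rho)}{Nf(x)v(x)}. \tag{13}$$

The next lemma is proved in the Appendix.

**Lemma 2.** *Assume (B.1)–(B.3), and fix a polynomial $P\ne0$.*

*(i) W.h.p., $|\langle\varepsilon P\rangle|+|\langle\zeta P\rangle|\le C\sqrt{L/N}$. In particular, $|\Delta|+|G|\le C\sqrt{L/N}$.*

*(ii) There is a coupling under which $|\Delta-G|\le CL/N$ w.h.p.*

*(iii) Let $h\le n^{-c}$, and let $J\subset(0,1)$ be a fixed compact interval of positive length. Take a grid of $M\asymp1/(hL)$ points of $J$ with spacing $hL$. The maximum of $\langle\zeta P\rangle/\operatorname{sd}\langle\zeta P\rangle$ over this grid is at least $\sqrt{2\log M}-o_P(1)$.*

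Theorem 1 gives the range of Gaussian approximation for Type I fits.

**Theorem 1.** *Assume (B.1)–(B.3), and let the fit be of Type I.*

*(i) There is a coupling under which, w.h.p.,*
$$|\hat\theta-\bar\theta-G|\le C\,\frac{\log n}{n\min(h,1)}\qquad\text{for all }h\ge h_n,\ x\in[0,1]. \tag{14}$$
*In particular, $\mathcal E_n\to0$ in probability if $nh_n/\log^2n\to\infty$.*

*(ii) Suppose that $b'''\circ\eta\not\equiv0$. If $\mathcal E_n\to0$ in probability under some couplings, then $nh_n/\log^2n\to\infty$.*

**Proof.** (i) For a Type I fit, every $\delta$ of sufficiently small norm is $\frac12$-admissible. In the Poisson case this follows from $\delta(u)\le C|\delta|(1+u^2)$. Lemmas 1(iii) and 2 now give (14).

(ii) Suppose that $nh_n\le BL^2$ along a subsequence. We work along it, at the bandwidth $h=BL^2/n$, so that $N=BL^2$. Choose a compact interval $J\subset(0,1)$ on which $\kappa=b'''(\eta(x))$ stays away from zero. We may assume $\kappa>0$. This is automatic in the Poisson model, and otherwise we may replace $(Y,\eta,b(y))$ by $(-Y,-\eta,b(-y))$.

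Below, $f$ and $v$ are evaluated at $x\in J$. Put
$$S=\langle\varepsilon\rangle,\qquad T=\langle b''(\bar\theta)\hat\delta\rangle.$$
W.h.p., $|\hat\delta|\le C\sqrt{L/N}$. The likelihood equation for the intercept is $S=\langle b'(\bar\theta+\hat\delta)-b'(\bar\theta)\rangle$. Expand it to second order. The argument of $b'''$ tends to $\eta(x)$ uniformly for bounded $u$, and (10) controls the tails. Therefore
$$S=T+\tfrac12\kappa\langle\hat\delta^2\rangle+o(L/N).$$
In particular $S^2=T^2+o(L/N)$. The Cauchy–Schwarz inequality gives $T^2\le(fv^2+o(1))\langle\hat\delta^2\rangle$, and so
$$T\le S-\frac{\kappa}{2fv^2}S^2+o(L/N). \tag{15}$$

Write $K_j=\int K^j$ and $\sigma^2=\operatorname{Var}S=(fvK_2+o(1))/N$. Use the grid of Lemma 2(iii), and put $t=\log M+\log L\sim L$ and $\lambda=\sqrt{2t}/\sigma$. Since $\lambda/N\to0$, expansion of the cumulant function and (8) give
$$\log Ee^{\lambda S}=\frac{\lambda^2\sigma^2}2+\frac{\lambda^3(f\kappa K_3+o(1))}{6N^2}.$$
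By Chernoff's bound, with failure probability at most $Me^{-t}=1/L$, every grid point satisfies
$$S\le\sigma\sqrt{2t}+\Big(\frac{\kappa K_3}{3vK_2}+o(1)\Big)\frac tN.$$
The quadratic in (15) is increasing near zero. Hence
$$T\le\sigma\sqrt{2t}-\frac\kappa v\Big(K_2-\frac{K_3}{3K_2}+o(1)\Big)\frac tN.$$
Now $K_3/K_2^2=2/\sqrt3<3$. Thus, w.h.p.,
$$T/\sigma\le\sqrt{2\log M}-cB^{-1/2}\quad\text{on the whole grid}.$$

On the other hand, $\max\langle\zeta\rangle/\sigma\ge\sqrt{2\log M}-o_P(1)$ by Lemma 2(iii). Each of these two statements involves only one marginal of the coupling. Since $T-\langle\zeta\rangle$ is a coordinate of $A(\hat\delta-G)$, every coupling has $\mathcal E_n\ge cB^{-1/2}$ w.h.p. ∎

For Type II fits, linearization can fail. The following deterministic lemma replaces it.

**Lemma 3.** *Assume (B.1)–(B.3), and let the fit be of Type II. Fix a compact interval $I\subset(0,1)$ and a constant $C_0$. If $x\in I$, $|\Delta|\le C_0\rho$ and $\rho$ is below a small constant, then*
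$$\text{(i)}\ \ |\hat\delta-\Pi\hat\delta|\le Ch|\Delta|,\qquad\quad \text{(ii)}\ \ |\hat\delta-\Pi\Delta|\le C\rho^{1/(3p+3)}|\Delta|.$$

**Proof.** Here $D(\delta)=\langle e^{\bar\theta}(e^\delta-1-\delta)\rangle$, and $|\hat\delta|\le C|\Delta|$ by Lemma 1(ii).

*Step 1: the maximizer is close to $\mathcal B$.* Since $\Lambda(\hat\delta)\ge0$, we have $D(\hat\delta)\le C$. Every unit subinterval of $U$ contains at least $cN$ of the $u_i$. One of them, say $u$, must therefore satisfy
$$K(u)\{e^{\hat\delta(u)}-1-\hat\delta(u)\}\le C.$$
As $e^y-1-y\ge e^y/2-1$, this implies
$$\hat\delta(u)\le u^2/2+C. \tag{16}$$

For $t\in[-x,1-x]$ with $|t|\ge c$, choose such a point $u$ within distance $1$ of $t/h$. Dividing (16) by $|u|^p$ gives
$$\operatorname{sgn}(t)^p\,\hat\delta_p\le(1+Ch)\tfrac12(h/|t|)^{p-2}+Ch|\Delta|.$$
Take $t=-x$ and $t=1-x$. If $\hat\delta_p$ lies beyond an endpoint of $\mathcal I_p$, that endpoint is itself $O(|\Delta|)$. Hence $\operatorname{dist}(\hat\delta_p,\mathcal I_p)\le Ch|\Delta|$.

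For odd $p\ge5$, divide (16) by $u^{p-1}$ instead:
$$\hat\delta_{p-1}+\hat\delta_pu\le(1+Ch)\tfrac12(h/|t|)^{p-3}+Ch|\Delta|.$$
Take $t=-a_1$ and $t=a_2$, where $(a_1,a_2)$ attains the minimum defining $w(x)$. Both $a_1$ and $a_2$ are bounded away from zero for $x\in I$. The convex combination of the two inequalities that eliminates $\hat\delta_p$ yields
$$\hat\delta_{p-1}\le(1+Ch)w(x)h^{p-3}+Ch|\Delta|.$$
Thus $\operatorname{dist}(\hat\delta_{p-1},\mathcal I_{p-1})\le Ch|\Delta|$ as well. This proves (i).

*Step 2: an admissible point close to $\omega=\Pi\Delta$.* Note that $|\omega|\le C|\Delta|$. Put $\alpha=\rho^{2/(3p+3)}$. We construct $\omega'$ such that
$$|\omega'-\omega|\le C\alpha|\Delta|,\qquad \omega'(u)\le1+(1+\alpha)u^2/2\ \text{ on }U. \tag{17}$$
The condition $\omega_p\in\mathcal I_p$ says exactly that $\omega_pu^p\le u^2/2$ on $U$. Also, for even $j\le p$ and all real $u$,
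$$\sum_{l<j}\omega_lu^l-\alpha|\Delta|u^j\le C|\Delta|\alpha^{-p}\le1. \tag{18}$$
Indeed, the left side is nonpositive for $|u|\ge C/\alpha$, and it is bounded term by term for smaller $|u|$. There are three cases.

(a) *$p$ is even.* Take $\omega'=\omega-\alpha|\Delta|u^p$, and apply (18) with $j=p$.

(b) *$p=3$, or $p\ge5$ is odd and $|\Delta|\le h^{p-5/2}$.* Take $\omega'=\omega$. On $U$,
$$\sum_{l<p}|\omega_lu^l|\le C|\Delta|(1+h^{3-p}u^2)\le1+C\rho^{1/2}u^2\le1+\alpha u^2/2.$$

(c) *$p\ge5$ is odd and $|\Delta|>h^{p-5/2}$.* By the definition of $w=w(x)$,
$$\frac{w-\frac12a_1^{3-p}}{a_1}\le\frac{\frac12a_2^{3-p}-w}{a_2}\qquad(0<a_1\le x,\ 0<a_2\le1-x).$$
Choose $w_1$ between the supremum of the left side and the infimum of the right side. Then $|w_1|\le C$, and $wt^{p-1}+w_1t^p\le t^2/2$ on $[-x,1-x]$. Equivalently,
$$wh^{p-3}u^{p-1}+w_1h^{p-2}u^p\le u^2/2\quad\text{on }U.$$
Obtain $\omega'$ from $\omega$ by replacing $\omega_p$ with $w_1h^{p-2}$ and subtracting $\alpha|\Delta|u^{p-1}$. The replacement has size at most $Ch^{p-2}\le Ch^{1/2}|\Delta|\le C\alpha|\Delta|$. Since $\omega_{p-1}\le wh^{p-3}$, inequality (18) with $j=p-1$ proves (17).

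In every case, $\omega''=(1-2\alpha)\omega'$ is $\alpha$-admissible, and $|\omega''-\omega|\le C\alpha|\Delta|$.

*Step 3: comparison of criteria.* Let
$$Q(\delta)=f(x)v(x)\{(\delta,\Delta)-\tfrac12(\delta,\delta)\}.$$
Its maximizer over $\mathcal B$ is $\omega$. Since $\alpha^{-(3p+1)/2}\rho=\alpha$, (11) and (12) give
$$\Lambda(\omega'')\ge Q(\omega)-C\alpha|\Delta|^2.$$
For all real $y$ we have $e^y-1-y\ge y^2/2+y^3/6$. So, without any admissibility assumption on $\hat\delta$,
$$\Lambda(\hat\delta)\le Q(\hat\delta)+C\rho|\Delta|^2\le Q(\Pi\hat\delta)+C\rho|\Delta|^2,$$
where the last step uses (i). As $\Lambda(\hat\delta)\ge\Lambda(\omega'')$, strong concavity of $Q$ on the convex set $\mathcal B$ yields
$$c|\Pi\hat\delta-\omega|^2\le Q(\omega)-Q(\Pi\hat\delta)\le C\alpha|\Delta|^2.$$
Together with (i), this proves (ii). ∎

Theorem 2 shows that (4) is the threshold, including its constant.

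**Theorem 2.** *Assume (B.1)–(B.3), let the fit be of Type II, and fix $\gamma\in(0,1)$.*

*(i) If $h_n\ge(1+\gamma)h_n^*$, there is a coupling under which (14) holds w.h.p. In particular, $\mathcal E_n\to0$ in probability.*

*(ii) If $h_n\le(1-\gamma)h_n^*$, there is a $c>0$ such that, under every coupling,*
$$\Pr(\mathcal E_n\ge c\sqrt{\log n})\to1.$$

**Proof.** By (4),
$$\sigma_p\sqrt{\frac{2L}{(2p-3)nhf(x)v(x)}}\,\Big(\frac{d(x)}h\Big)^{p-2}=\frac12\sqrt{\frac{q(x)}{\max q}}\Big(\frac{h_n^*}h\Big)^{p-3/2}. \tag{19}$$

(i) We first show that, for some $\alpha\in(0,1/4]$, w.h.p.
$$|G_p|(d(x)/s)^{p-2}\le\tfrac12-\alpha\qquad\text{for all }h\ge(1+\gamma)h_n^*,\ x\in[0,1]. \tag{20}$$
By Lemma 2(i), the left side is at most $C\{L/(ns^{2p-3})\}^{1/2}$. This is at most $1/4$ when $h\ge Bh_n^*$, for a large constant $B$.

It remains to treat $(1+\gamma)h_n^*\le h\le Bh_n^*$, where $\sqrt{L/N}\asymp h^{p-2}$. Cover this region by a grid of mesh $h_n^*/L$ in both variables. For a polynomial $P$, each partial derivative of $\langle\zeta P\rangle$ in $h$ or $x$ has the form $h^{-1}\langle\zeta\tilde P\rangle$ for another polynomial $\tilde P$. By Lemma 2(i), moving to the nearest grid point changes $\langle\zeta P\rangle$ by $o(\sqrt{L/N})$.

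The part of the region with $\min(x,1-x)\le Lh_n^*$ needs only $O(L^3)$ grid points. The coordinates of $\langle\zeta z\rangle$ have variance $O(1/N)$. A Gaussian union bound therefore gives $|G|=o(\sqrt{L/N})$ on this part, and the left side of (20) is $o(1)$.

The other pairs are interior, and need $O(L^2/h_n^*)$ grid points. The logarithm of this number is $(1+o(1))L/(2p-3)$. By a Gaussian union bound, (13) and (19), the left side of (20) is at most
$$\tfrac12(1+\gamma)^{-(p-3/2)}+o(1).$$
This proves (20).

Now use the coupling of Lemma 2(ii). If $|\delta-\Delta|\le R|\Delta|^2$, then $|\delta-G|\le CL/N$ and $|\delta|\le C\sqrt{L/N}$. Since $|u|\le d(x)/s$ on $U$, (20) gives
$$\delta(u)\le o(1)+\Big\{\frac12-\alpha+\frac{CL}{ns^{p-1}}+C\sqrt{\frac L{ns^{2p-5}}}\Big\}u^2\quad\text{on }U.$$
Both exponents $p-1$ and $2p-5$ are less than $2p-3$. The last two terms in braces therefore vanish uniformly. Thus $\delta$ is $\alpha$-admissible, and Lemma 1(iii) proves (14).

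(ii) Take $h=(1-\gamma)h_n^*$. By continuity of $q$, there is a compact interval $J\subset(0,1)$, lying on one side of $1/2$, on which (19) is at least $\frac12+2c_1$ for some $c_1>0$. Let $\iota=-1$ if $p$ is odd and $J\subset(1/2,1)$, and let $\iota=1$ otherwise.

Lemmas 2(i) and 3(i) show that, w.h.p.,
$$\iota\,\hat\delta_p\,(d(x)/h)^{p-2}\le\tfrac12+o(1)\qquad\text{for all }x\in J.$$
Apply Lemma 2(iii) with $P=\iota\,\mathrm{He}_p$, for which $\log M\sim L/(2p-3)$. By (13) and (19), w.h.p. some $x\in J$ satisfies
$$\iota\,G_p\,(d(x)/h)^{p-2}\ge\tfrac12+c_1.$$
Again each event concerns one marginal only. Under every coupling, therefore, $\mathcal E_n\ge c\sqrt{nh}\,h^{p-2}\ge c\sqrt L$ w.h.p. ∎

Theorem 3 describes the surface on both sides of the threshold.

**Theorem 3.** *Assume (B.1)–(B.3), let the fit be of Type II, and let $I\subset(0,1)$ be a compact interval. There is a coupling under which, w.h.p.,*
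$$|\hat\theta-\bar\theta-\Pi G|\le C\rho^{1/(3p+3)}|G|+CL/N\qquad\text{for all }h\in[h_n,1],\ x\in I. \tag{21}$$
*If also $nh_n/(\log n)^{3p+4}\to\infty$, then*
$$\sup_{h\in[h_n,1],\ x\in I}\sqrt{nh}\,|\hat\theta-\bar\theta-\Pi G|\to0\quad\text{in probability}. \tag{22}$$

**Proof.** Use the coupling of Lemma 2(ii). The maps $\Pi$ are uniformly Lipschitz and fix $0$. For small $\rho$, (21) follows from Lemmas 2 and 3(ii). When $\rho$ exceeds a fixed constant, it follows from Lemmas 1(ii) and 2.

For $h\le2h_n^*$, the right side of (21), multiplied by $\sqrt N$, is at most
$$C(h_n^*)^{1/(3p+3)}\sqrt L+C(L/N)^{1/(6p+6)}\sqrt L+CL/\sqrt N.$$
This tends to zero uniformly under the additional condition.

For $h\ge2h_n^*$, (20) gives $G_p\in\mathcal I_p$. Also $|G_{p-1}|\le C\sqrt{L/N}=o(h^{p-3})$, and $w\ge1/2$ whenever $w$ is defined, so $G_{p-1}\in\mathcal I_{p-1}$. Hence $\Pi G=G$ w.h.p., and Theorem 2(i) completes the proof. ∎

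Clipping is already visible at a single location.

**Corollary 1.** *Under the assumptions of Theorem 3, fix $x\in(0,1)$. Let $h\to0$, $nh/L^2\to\infty$ and $nh^{2p-3}\to a\in[0,\infty]$. Let $Z$ be centered normal with variance $\sigma_p^2/\{f(x)v(x)\}$. Then $\sqrt{nh}(\hat\theta_p-\bar\theta_p)$ converges in law to*
$$\min\{Z,\tfrac12\sqrt a\,d(x)^{2-p}\}\quad\text{for even }p,$$
*and to*
$$\max\big\{-\tfrac12\sqrt a\,x^{2-p},\ \min\{Z,\tfrac12\sqrt a\,(1-x)^{2-p}\}\big\}\quad\text{for odd }p.$$
*The limit has the law of $Z$ if and only if $a=\infty$.*

**Proof.** At a single pair, $\sqrt N|G|=O_P(1)$. So (21) gives $\sqrt N(\hat\delta_p-[G_p])\to0$ in probability. Apply (13). ∎

Finally, we recover the fixed-bandwidth theorems, with the adjustments of Section 2, and extend the statement about suprema to shrinking bandwidths. Let $A_\infty(h,x)$ be obtained by replacing $N^{-1}\sum_i$ with $s^{-1}\int_0^1\cdot\,f(t)\,dt$ in the definitions of both $\bar\theta$ and $A$. Put
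$$W(h,x,t)=\frac{m!}{s^{m+1}}\,K\Big(\frac{t-x}h\Big)\Big\{A_\infty^{-1}z\Big(\frac{t-x}s\Big)\Big\}_m.$$

**Corollary 2.** *Assume (B.1) and (B.2), and let $0\le m\le p$.*

*(i) Suppose only that the empirical design distribution converges weakly to a law with density $f$ and support $[0,1]$. For compact $H\subset(0,\infty)$, the process $\sqrt n\{\hat\eta_h^{(m)}(x)-\bar\eta_h^{(m)}(x)\}$ converges weakly, in the supremum norm on $H\times[0,1]$, to a continuous centered Gaussian process with covariance*
$$\int_0^1W(h_1,x_1,t)W(h_2,x_2,t)v(t)f(t)\,dt.$$

*(ii) Assume (B.3). Suppose that $nh_n/L^3\to\infty$ for Type I, or that $h_n\ge(1+\gamma)h_n^*$ for Type II. Let $\tau^2=\operatorname{Var}G_m$. With suprema over $h\ge h_n$ and $x\in[0,1]$, the Kolmogorov distance between the laws of $\sup|\hat\delta_m|/\tau$ and $\sup|G_m|/\tau$ tends to zero.*

**Proof.** (i) Lemma 1 and Lemma 2(i)–(ii) use (B.3) only through the counts of design points in subintervals of $U$ of fixed length. These bounds hold on $H$ under the present assumption. Since $U$ is bounded, all small $\delta$ are admissible. Hence (14) holds on $H\times[0,1]$ for both types.

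The criterion defining $\bar\theta$ converges uniformly on compact sets to a continuous function that is strictly concave in $\theta$. As $\bar\theta$ is bounded, it converges uniformly to the maximizer of that function. So $A\to A_\infty$ uniformly.

The process $n^{-1/2}\sum_{X_i\le t}\zeta_i$ has the law of $\mathbb B(V_n(t))$, where $\mathbb B$ is Brownian motion and
$$V_n(t)=n^{-1}\sum_{X_i\le t}v(X_i)\to\int_0^tvf\quad\text{uniformly}.$$
Both $W$ and $\partial_tW$ are jointly continuous. Integration by parts therefore gives the stated limit for $\sqrt n\,m!\,s^{-m}G_m$.

(ii) By (6) and (7), $\tau^2\asymp1/N$. Under the coupling in (14), the two suprema differ w.h.p. by at most $CL/\sqrt{nh_n}=o(L^{-1/2})$.

Let $\Gamma=\sup|G_m|/\tau$. Lemma 2(i) bounds its median by $C\sqrt L$, so Gaussian concentration gives $E\Gamma\le C\sqrt L$. We use Corollary 2.1 of Chernozhukov et al. (2014): the almost surely finite absolute supremum $\Gamma$ of a separable centered Gaussian process with unit variances satisfies
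$$\sup_y\Pr(|\Gamma-y|\le\epsilon)\le4\epsilon(E\Gamma+1)\qquad(\epsilon\ge0).$$
The conclusion follows. ∎

## 5 Discussion

When $\eta$ is constant, $\bar\theta=(\eta,0,\dots,0)^T$, and the law of $G_m/\tau$ depends only on the design. Corollary 2(ii) then justifies simulating one quantile for the whole standardized SiZer map over the stated range.

For Poisson fits with $p\ge3$, the threshold depends on the distance $d(x)$ to the farther end of the design. It is therefore not a local effect. It lies below the usual estimation bandwidth $n^{-1/(2p+3)}$, but a scale-space analysis that includes fine scales will cross it.

The necessity statements in Theorems 1 and 2 concern all $p+1$ coefficients jointly. A single derivative may be approximable on a larger range. For example, when $p$ is even and $m$ is odd, $(\Pi G)_m=G_m$, so Theorem 3 gives a Gaussian approximation of that coefficient below $h_n^*$ at interior locations. We do not claim that the exponents in Theorem 3 or Corollary 2(ii) are optimal. Noncanonical links, restricted natural parameter spaces and multiple covariates are not treated.

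## 6 Appendix

**Proof of (6)–(8).** For (6), split the line into unit intervals, each containing at most $CN$ points.

For (7), note that $U$ contains $[0,1/2]$ or $[-1/2,0]$. Divide this interval into $2p+1$ equal parts, and keep the $p+1$ alternate parts. If each contained a point with $|\theta(u)|<c|\theta|$, Lagrange interpolation would give a contradiction for small $c$. Hence $|\theta(u)|\ge c|\theta|$ throughout one of the parts, and that part contains at least $cN$ points.

For (8), the counting error in (B.3) between $x$ and $x+hu$ is at most $C(\sqrt{N|u|L}+L)$. Integration by parts against $(PK^j)'$ shows that the left side of (8) equals
$$\int_UP(u)K^j(u)f(x+hu)\,du+O(\sqrt{L/N}).$$
At interior pairs, replacing $f(x+hu)$ by $f(x)$ and $U$ by $\mathbb R$ costs $O(h)$. ∎

**Proof of Lemma 2.** (i) Since $\eta$ is bounded, the $\varepsilon_i$ have uniformly bounded exponential moments. Apply Bernstein's inequality and a union bound over at most $n^2$ blocks. W.h.p., every sum of $j$ consecutive $\varepsilon_i$ is at most $C(\sqrt{jL}+L)$ in absolute value. Thus the sum over the $u_i$ between $0$ and $u$ is at most $C\sqrt{NL(1+|u|)}$ in absolute value.

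Write $k_iP(u_i)=\psi(u_i)$. For $h\le1$, take $\psi=PK$. For $h>1$, take $P(u)K(u/h)$ times a fixed smooth cutoff equal to one on $[-1,1]$. In both cases $\psi$ vanishes at infinity, and $\int(1+|u|)|\psi'(u)|\,du\le C$. Summation by parts on each side of $0$ gives
$$\Big|\sum_i\psi(u_i)\varepsilon_i\Big|\le C\sqrt{NL}.$$
The same argument applies to the $\zeta_i$.

(ii) We use the theorem of Sakhanenko (1984); see also Zaitsev (2002, Theorem 1). Let $\varepsilon_i$ be independent and centered, and suppose that
$$\lambda E|\varepsilon_i|^3e^{\lambda|\varepsilon_i|}\le E\varepsilon_i^2$$
for some $\lambda>0$ and all $i$. Then they can be coupled with independent centered normal variables $\zeta_i$ of the same variances so that, for an absolute constant $c>0$,
$$E\exp\Big\{c\lambda\max_{j\le n}\Big|\sum_{i\le j}(\varepsilon_i-\zeta_i)\Big|\Big\}\le1+\lambda\Big(\sum_iE\varepsilon_i^2\Big)^{1/2}.$$
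Here the hypothesis holds with a fixed $\lambda$, because $\eta$ is bounded. By Markov's inequality, the maximum is at most $CL$ w.h.p. The summation by parts in (i) gives $|\langle(\varepsilon-\zeta)z\rangle|\le CL/N$, and $A^{-1}$ is bounded.

(iii) The variances are of order $1/N$ by (8). For two distinct grid points, the rescaled positions $u,u'$ of any design point satisfy $|u-u'|\ge L$. Hence
$$|P(u)K(u)P(u')K(u')|\le Ce^{-(u^2+u'^2)/3}\le Ce^{-L^2/12}e^{-u^2/6}.$$
By (6), all correlations are at most $r_n=Ce^{-L^2/12}$.

Slepian's (1962) inequality says that the maximum of a standardized Gaussian vector decreases stochastically when its correlations increase. Our maximum is therefore stochastically at least
$$\sqrt{1-r_n}\,\max_{1\le l\le M}\xi_l+\sqrt{r_n}\,\xi_0,$$
where the $\xi_l$ are independent standard normal variables. This equals $\sqrt{2\log M}+o_P(1)$. ∎
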